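# Exact ℓ₀-sampling in optimal space

Claude

*Autonomous unpublished manuscript*

**Abstract** An ℓ₀-sampler draws an item from the support of a vector that changes through insertions and deletions. Known samplers of polylogarithmic size are only approximately uniform, unless they have a random oracle. We remove the approximation at no asymptotic cost in space. For integer vectors of length $n$ with polynomially bounded entries, we give a linear sketch of $O(\log^2 n\log(1/\delta))$ bits, including its stored randomness, which returns every support item, with its weight, with exactly the same probability. It declares failure with probability at most $\delta$. On non-negative vectors it never answers incorrectly. On signed vectors, where incorrect answers are unavoidable, they occur with polynomially small probability. The space is optimal for $2^{-n^{0.99}}<\delta\le 1/2$. The result concerns space only: set-up and queries use exhaustive search.

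**Keywords** Sampling · Distinct elements · Linear sketches · Truly perfect samplers

## 1 Introduction

A linear sketch summarizes a large vector by a few counters, which can be updated as the vector changes and added across sites. One basic use of such a summary is to draw a random non-zero coordinate. This task, ℓ₀-sampling, underlies algorithms for inverse distributions [6], dynamic geometric problems [7] and graph connectivity [1].

Cormode and Firmani [5] organized the constructions of ℓ₀-samplers into three steps: sampling, recovery and selection. Their main theorem uses hash functions of independence $O(s)$, where $s=O(\log 1/\epsilon+\log 1/\delta)$, and takes $O(s\log^2 n\log(s/\delta))$ bits. The sampler succeeds with probability $1-\delta$. Given success, it returns each of the $N$ support items with probability $(1\pm\epsilon)/N\pm\delta$. The sampler of Jowhari, Sağlam and Tardos [10] uses $O(\log^2 n\log(1/\delta))$ bits, which is optimal [11]. Once its random oracle is replaced by a pseudorandom generator, it has a polynomially small bias.

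Jayaram, Woodruff and Zhou [9] studied samplers with no bias at all, since a bias can accumulate over many samples and can reveal information about the rest of the data. For non-negative vectors they obtained exact ℓ₀-sampling in $O(\sqrt n\log^2 n\log(1/\delta))$ bits. They asked for the complexity of the problem without a random oracle.

We show that $O(\log^2 n\log(1/\delta))$ bits suffice when the entries are polynomially bounded integers. This settles their question, up to a constant factor, for non-negative vectors under insertions and deletions and $2^{-n^{0.99}}<\delta\le1/2$. The same sketch handles signed vectors, the setting of [5]. There a failure goes undetected with polynomially small probability, as it does in [5]. Conditioned on success, the output probability is exactly $1/N$.

Our method is to measure the bias of an approximate sampler and cancel it. A sampler that tracks one random coordinate can adjust the output probability of an item only by about $1/n$. We therefore need an unbiased estimate of the bias that is polynomially small *on every outcome*, including outcomes where the hash functions and fingerprints behave badly. Most of the paper constructs this estimate.

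**Outline** Section 1.1 defines the problem. Sections 2.1 and 2.2 build an approximate sampler, and Sect. 2.3 estimates its bias. The main theorem is proved in Sect. 2.4 and compared with earlier work in Sect. 2.5.

### 1.1 The exact ℓ₀-sampling problem

A stream of coordinate updates defines $a\in\mathbb Z^n$, with $|a_j|\le M=n^{O(1)}$ throughout. The stream does not depend on the algorithm's random choices. Write $N=|\operatorname{supp}a|$. The vector $a_C$ agrees with $a$ on $C\subseteq[n]$ and is zero elsewhere, and $e_j$ is the $j$th unit vector.

**Definition 1** (Exact ℓ₀-sampler) A sampler *succeeds* if it outputs $(i,a_i)$ for some $i\in\operatorname{supp}a$. It may instead output FAIL. Any other output is an *error*. The sampler is *exact* if, for every $a\ne0$, the probability of the output $(i,a_i)$ is the same for all $i\in\operatorname{supp}a$.

An exact sampler that never errs is *truly perfect* in the terminology of [9].

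Space is measured in the worst case, and includes stored random bits and workspace. Uniform choices and coins of rational bias are generated from fair bits by rejection, which uses bounded space and terminates with probability one. By padding we take $n=2^d$. We assume $d$ is large, since otherwise we can store $a$. We call an object or computation *small* if it uses $O(d^2)$ bits.

## 2 The exact ℓ₀-sampling process

We add a fourth step to the framework of [5].

1. SAMPLING. Choose nested random sets $[n]=T_0\supseteq T_1\supseteq\dots\supseteq T_D$.
2. RECOVERY. Test each $a_{T_t}$ for having a single non-zero entry.
3. SELECTION. Choose one of the recovered entries.
4. CORRECTION. With probability $1/2$, replace the first three steps by a procedure that tracks a random coordinate, and outputs it with a probability chosen to cancel their bias.

The first three steps form the *basic sampler*.

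Fix a constant $c\ge1$. Choose a power of two $m=\Theta(d/\log d)$ large enough that
$$\eta:=(2/\sqrt d)^m\le n^{-c-9}/M .$$
Note that $\log(1/\eta)=O(d)$. Put
$$u=\lceil\log_2 d\rceil,\qquad k=2mu=O(d),\qquad D=3d .$$

### 2.1 Sampling with short seeds

We use the following space-efficient averaging sampler, as given by Chattopadhyay and Liao [3, Sect. 4.1].

**Fact 1** *For every integer $\ell$ and all $\epsilon,\gamma>0$ there is a function $\mathrm{Samp}(x,y)\in\{0,1\}^\ell$, computable in space $O(\ell+\log\frac1{\epsilon\gamma})$, where $x$ has $\ell+O(\log\frac1{\epsilon\gamma})$ bits and $y$ has $O(\log\log\frac1\gamma+\log\frac1\epsilon)$ bits, with the following property. For each $f:\{0,1\}^\ell\to[0,1]$, all but a $\gamma$ fraction of the strings $x$ satisfy $|\mathbf E_y f(\mathrm{Samp}(x,y))-\mathbf E f|\le\epsilon$.*

Suppose that $\ell=O(d^2)$ and $\epsilon\ge2^{-O(d)}$, and that we have $2^{O(d^2)}$ functions $f$ which can be enumerated and evaluated in small space. A union bound with $\gamma=2^{-O(d^2)}$ shows that one small string $x$ works for all of them. Exhaustive search finds it in small space. We can thus replace $\{0,1\}^\ell$ by a list of $\mathrm{poly}(d/\epsilon)$ strings which has a small description and preserves all these averages to within $\epsilon$. We call this *thinning*. It is a space-bounded form of Newman's argument [13].

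**Lemma 1** (Sampling sets) *There are a set $V$, a list $\mathcal B$ of $d^{O(1)}$ subsets of $V$, and a list $\Pi$ of $2^{O(d)}$ injections $[n]\to V$, which can be constructed and evaluated deterministically in small space, with the following properties.*

(a) *For every $K\subseteq V$ with $|K|\le k+1$, the fraction of members of $\mathcal B$ disjoint from $K$ is $(1-1/m)^{|K|}\pm d^{-3}$.*

(b) *Draw $\pi$ uniformly from $\Pi$. Let $B_1,\dots,B_m$ be the preimages under $\pi$ of $m$ independent uniform members of $\mathcal B$. Put $A=B_1\cup\dots\cup B_m$ and $q(K)=\mathbf{Pr}[A\cap K=\emptyset]$. Then $|q(K)-q(K')|\le\eta$ whenever $K,K'\subseteq[n]$ and $|K|=|K'|\le k+1$.*

*Proof* Take a field $\mathbb F$ of characteristic two with $4k^2/\eta\le|\mathbb F|\le2^{O(d)}$. Embed $[n]$ in $\mathbb F$ and let $V=\mathbb F^2$.

A $(k+1)$-wise independent function $H_0:V\to[m]$ has a small seed, and $H_0^{-1}(1)$ misses $K$ with probability $(1-1/m)^{|K|}$. There are $2^{O(d^2)}$ sets $K$ to consider. Thinning with $\epsilon=d^{-3}$ gives $\mathcal B$ and proves (a).

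Next take independent random polynomials $H_1,H_2$ over $\mathbb F$ of degree at most $k$, and form the Feistel-type map [12]
$$\pi(j)=\bigl(H_1(j),\ j+H_2(H_1(j))\bigr).$$
It is injective for every choice of the polynomials. On a set $K$ of size at most $k+1$, the first coordinates are independent and uniform. Given distinct first coordinates, so are the second coordinates. Hence $(\pi(j))_{j\in K}$ is within total variation distance $k^2/|\mathbb F|\le\eta/4$ of uniform.

Let $f_K(\pi)$ be the $m$th power of the fraction of $\mathcal B$ that misses $\pi(K)$. Its mean is within $\eta/4$ of a number that depends only on $|K|$. Thinning these functions with $\epsilon=\eta/4$ gives $\Pi$. Since $q(K)$ is the average of $f_K$ over $\Pi$, (b) follows. □

We call the preimage of a member of $\mathcal B$ a *piece*. Once the two lists are fixed, a piece takes $O(\log d)$ bits to specify given $\pi$, and all of $A$ takes $O(d)$ bits.

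The sampling step draws independent copies $A_1,\dots,A_D$ of $A$ and sets $T_t=A_1\cap\dots\cap A_t$.

### 2.2 Sparse recovery

Choose distinct primes $p_1,\dots,p_m\in[d^3,2d^3]$, and independent uniform $\alpha_{s,h}\in\mathbb Z_{p_s}$ for $s\in[m]$ and $h\in[d]$. Let $j_1,\dots,j_d$ be the bits of $j-1$. For $y\in\mathbb Z^n$ define
$$F_s(y)=\Bigl(\sum_j y_j,\ \sum_j jy_j,\ \sum_j j^2y_j,\ \sum_j y_j\prod_{h=1}^d\alpha_{s,h}^{j_h}\Bigr)\bmod p_s .$$
The *fingerprint* $F(y)=(F_1(y),\dots,F_m(y))$ is linear in $y$ and occupies $O(d)$ bits. Its seed $\alpha$ is small. By the Chinese remainder theorem, $F(a_C)$ determines the first three sums as integers.

A non-zero integer of magnitude at most $2M$ is divisible by fewer than $m/4$ of the primes, because $d^{3m/4}>2M$. The Schwartz–Zippel lemma therefore gives
$$\mathbf{Pr}[F(y)=0]\le(d^{-2})^{3m/4}\le\eta\qquad\text{if }0<\|y\|_\infty\le2M.\tag{1}$$

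#### 2.2.1 1-sparse recovery and selection

Level $t\in\{0,\dots,D-1\}$ *offers* the pair $(j,b)$ if
$$j\in T_t\setminus T_{t+1},\qquad 0<|b|\le M,\qquad F(a_{T_t})=F(be_j).$$
The first two integer sums leave at most one candidate pair per level, and this candidate does not depend on $\alpha$. The basic sampler outputs the offer with the least $t$, or FAIL if there is none. It is a small sketch.

#### 2.2.2 $k$-sparse recovery

The correction step also needs to recover longer vectors. Fix a prime $p_0\in(2nM,4nM)$. For a set $C$, store $F(a_C)$ and the sums $\sum_{j\in C}a_jj^r\bmod p_0$ for $0\le r<2k$.

By the Vandermonde determinant, these sums are matched by at most one integer vector $z$ that is supported in $C$, has at most $k$ non-zero entries, and satisfies $\|z\|_\infty\le M$. This *candidate* does not depend on $\alpha$, and exhaustive search finds it in small space. We say that $C$ is *recovered* if the candidate exists and $F(a_C)=F(z)$. A recovered candidate may be wrong, and the analysis accounts for this.

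### 2.3 Analysis of the basic sampler

**Lemma 2** (Probability of successful recovery) *For $a\ne0$, the basic sampler outputs* FAIL *with probability at most $24/25$, and errs with probability at most $D\eta$. If $a\ge0$, it never errs.*

*Proof* Put $\rho=1-(1-1/m)^m\in[1/2,3/4]$. Lemma 1(a) gives $q(K)=(1-\rho)^{|K|}\pm d^{-2}$ for $|K|\le2$. So, uniformly over $t\le D$ and $j\ne j'$,
$$\mathbf{Pr}[j\in T_t]=(1\pm o(1))\rho^t,\qquad \mathbf{Pr}[j,j'\in T_t]=(1\pm o(1))\rho^{2t}.$$
Take the least $t$ with $\lambda:=N\rho^t\le1/2$. Then $\lambda\ge1/4$ and $t<D$. The set $T_t$ contains exactly one support item with probability at least $\lambda-\lambda^2-o(1)\ge3/16-o(1)$. That item lies outside $A_{t+1}$ with probability at least $1/4-o(1)$, and it is then offered. The first claim follows since $3/64>1/25$.

By (1), each level offers an incorrect pair with probability at most $\eta$. Finally, an offer $(j,b)$ implies $\sum_{v\in T_t}a_v(v-j)^2=0$. For $a\ge0$ this forces $a_{T_t}=be_j$, as in Ganguly's test [8]. □

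**Definition 2** (Estimable quantity) A quantity $\Delta(a)$ is *$r$-estimable* if there is a small randomized linear sketch of $a$ from which we can compute, in small space, a rational $Y$ such that $\mathbf E[Y]=\Delta(a)$ and $|Y|\le r$ always.

We repeatedly use a *sum rule*: a sum or difference of $L$ quantities, each $r$-estimable, is $Lr$-estimable. To see this, choose a term uniformly before the stream starts and multiply its estimate by $L$. Only the chosen term needs a sketch.

#### 2.3.1 False positives

We first show that the contribution of *visible* fingerprint failures is estimable. Let $\phi(y)$ be the fraction of indices $s$ with $F_s(y)=0$.

An *experiment* draws a small seed, independently of $\alpha$. The seed specifies a list of $O(d)$ *stored sets* $C$, with membership decidable in small space. The experiment keeps $F(a_C)$ for each of them, together with a small collection of linear counters that do not involve $\alpha$.

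At query time, the experiment may attach one *claim* $(C,z)$ to each stored set. Here $z$ is an integer vector supported in $C$, with $\|z\|_\infty\le M$, which is computed in small space and does not depend on $\alpha$. The claim *passes* if $\phi(a_C-z)>1/2$. A *fault* is either of the following.

- **(F1)** Two passing claims $(C,z)$ and $(C',z')$ disagree at a coordinate of $C\cap C'$.
- **(F2)** A claim $(C,z)$ passes, but $F(a_{C'}-z_{C'})\ne0$ for a stored set $C'\subseteq C$, possibly $C$ itself.

**Lemma 3** (Faults) *Suppose an experiment computes, in small space, a rational $Y$ with a fixed small denominator, such that $|Y|\le n$ and $Y=0$ whenever there is no fault. Then $\mathbf E[Y]$ is $n^3\eta$-estimable.*

*Proof* We first attribute a fault to coordinates at which a passing claim is wrong. Take the first fault in a fixed order. Define $\theta_{C,v}\in\{-1,0,1\}$, for stored sets $C$ and $v\in[n]$, as follows. All values not mentioned are zero.

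- For (F1) at coordinate $v$, put $\theta_{C,v}=1$, where $(C,z)$ is the first of the two claims with $z_v\ne a_v$.
- For (F2), put $y=a_C-z$ and, for each $v$,
$$\theta_{C,v}=\mathbf 1[F(y_{C'\cap[v]})\ne0]-\mathbf 1[F(y_{C'\cap[v-1]})\ne0].$$

In both cases the values sum to one. Moreover, $\theta_{C,v}\ne0$ implies that the claim $(C,z)$ passes and that $y=a_C-z$ has $y_v\ne0$.

For such a pair $(C,v)$, at least $m/4$ indices $s$ satisfy both $F_s(y)=0$ and $p_s\nmid y_v$. Let $I$ consist of the first $m/4$ of them. For $s\in I$ and $0\le h\le d$, put
$$g_{s,h}=\sum_{j:\ j_l=v_l\text{ for all }l>h}y_j\prod_{l\le h}\alpha_{s,l}^{j_l}\bmod p_s .$$
Then $g_{s,0}\ne0$ and $g_{s,d}=0$. Let $h_s$ be the least $h$ with $g_{s,h}=0$, and call $(I,(h_s)_{s\in I})$ the *signature* of $(C,v)$. On every outcome,
$$Y=\sum_{C,v,\sigma}Y\,\theta_{C,v}\,\mathbf 1[(C,v)\text{ has signature }\sigma].\tag{2}$$
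This sum has at most $n^2\,2^m d^{m/4}$ terms.

Fix one term. To evaluate it, we add the following counters to the experiment:

- the entry $a_v$;
- the fingerprints of $a_{C'\cap[v]}$ and $a_{C'\cap[v-1]}$, for every stored $C'$;
- the sums $g_{s,h}$ with $a_C$ in place of $y$, which take $O(md\log d)$ bits.

The contributions of $z$ are subtracted at query time, and the sketch remains small.

For $s\in I$, each counter modulo $p_s$ is an affine function of $\alpha_{s,h_s}$. Store both of its coefficients. We can then evaluate the term for *every* assignment to the variables $(\alpha_{s,h_s})_{s\in I}$. The average over these assignments is an unbiased estimate of the term.

It remains to bound this average. Splitting the sum on bit $h$ gives $g_{s,h}=g'+\alpha_{s,h}g''$. Neither $g'$ nor $g''$ involves $\alpha_{s,h}$, and one of them equals $g_{s,h-1}$. So at most one value of $\alpha_{s,h}$ gives both $g_{s,h-1}\ne0$ and $g_{s,h}=0$. The term is therefore non-zero for at most one assignment, and its average has magnitude at most $nd^{-3m/4}$. The sum rule applied to (2) gives the bound $n^3\,2^md^{-m/2}=n^3\eta$. □

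#### 2.3.2 One piece

Define $\psi(y)=\phi(y)^u\,\mathbf 1[\phi(y)>1/2]$. This quantity will stand in for the test $F(y)=0$. Its advantage is that we can estimate it from a few components of the fingerprint.

**Lemma 4** (Pieces that avoid a known set) *Fix $\alpha$, an injection $\pi:[n]\to V$ and a set $R\subseteq[n]$, where $\pi$ and $R$ can be evaluated in small space. For a uniform piece $B$, let*
$$\mu(K)=\mathbf E_B\bigl[\mathbf 1[B\cap K=\emptyset]\,\psi(a_{R\cap B})\bigr].$$
*There is a small sketch which, given at query time a set $K$ of size $k$ or $k+1$ chosen independently of the sketch's own randomness, yields an unbiased estimate of $\mu(K)^m$ of magnitude at most $\eta$.*

*Proof* It suffices to estimate $\mu(K)$ with magnitude at most $2/\sqrt d$ while storing $O(d)$ bits. We can then multiply $m$ independent estimates.

Draw $L=\lceil\sqrt d\rceil$ independent pieces and $u$ independent uniform indices in $[m]$. For each piece $B$, store only those $u$ components of $F(a_{R\cap B})$. This takes $O(Lu\log d)=O(d)$ bits.

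At query time, scan $\mathcal B$ to compute the fraction $\kappa$ of pieces that avoid $K$. By Lemma 1(a), $\kappa\le d^{-2}+d^{-3}$, so
$$\Gamma:=\sum_{r=0}^{L-1}(1-\kappa)^r\ge\sqrt d/2 .$$
Select the first drawn piece that avoids $K$. Let $Z_1=1/\Gamma$ if such a piece exists and all its stored components vanish, and let $Z_1=0$ otherwise. Each list member whose piece avoids $K$ is selected with probability $\Gamma/|\mathcal B|$. Hence
$$\mathbf E[Z_1]=\mathbf E_B\bigl[\mathbf 1[B\cap K=\emptyset]\,\phi(a_{R\cap B})^u\bigr].$$

For one further random piece $B$, store all of $F(a_{R\cap B})$. With $\phi=\phi(a_{R\cap B})$, put
$$Z_2=\mathbf 1[B\cap K=\emptyset]\,\phi^u\,\mathbf 1[\phi\le1/2].$$
Then $\mathbf E[Z_1-Z_2]=\mu(K)$, while $0\le Z_1\le2/\sqrt d$ and $0\le Z_2\le1/d$. □

#### 2.3.3 One level

The next lemma is the core of the argument. If $a_R$ is sparse, we recover it and compute the effect of $A$ directly. If it is dense, we guess a prefix of $R$ that holds $k$ support items and recover those. Every piece of $A$ must then avoid these items, which lets us apply Lemma 4.

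**Lemma 5** (Relabelling one level) *Fix a set $R\subseteq[n]$ that can be evaluated in small space, an item $j\notin R$, and a transposition $\tau$ of $[n]$. Put*
$$G(A)=\mathbf 1[j\in A]\cdot\mathbf 1[F(a_{R\cap A})=0].$$
*Then $\mathbf E[G(A)]-\mathbf E[G(\tau A)]$, with expectations over $A$ and $\alpha$, is $n^5\eta$-estimable.*

*Proof* For $0\le v\le n$, let $R_v=R\cap[v]$. Let $\chi_v$ indicate that $R_v$ is recovered, let $z^v$ be its candidate, and let $K_v=\operatorname{supp}z^v$. Since $\chi_0=1$,
$$G(A)=\chi_nG(A)+\sum_{v=1}^n(\chi_{v-1}-\chi_v)G(A).\tag{3}$$

*The first term.* Consider the experiment with claims $(R,z^n)$ and $(R\cap A,0)$. Suppose that $\chi_n=1$ and there is no fault. If $F(a_{R\cap A})=0$, then $A\cap K_n=\emptyset$, or else (F1) would occur. Conversely, if $A\cap K_n=\emptyset$, then $F(a_{R\cap A})=0$, or else (F2) would occur.

By Lemma 3, $\mathbf E[\chi_nG(A)]$ therefore differs by an $n^3\eta$-estimable quantity from
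$$\mathbf E\bigl[\chi_n\mathbf 1[j\in A]\,\mathbf 1[A\cap K_n=\emptyset]\bigr]=\mathbf E_\alpha\bigl[\chi_n\bigl(q(K_n)-q(K_n\cup\{j\})\bigr)\bigr].$$
The same holds for $\tau A$, with $\tau$ applied to the arguments of $q$. We can compute $q$ exactly by scanning $\Pi$ and $\mathcal B$. By Lemma 1(b), the two expressions inside $\mathbf E_\alpha$ always differ by at most $2\eta$. So the difference of their expectations is $2\eta$-estimable.

*The other terms.* Fix $v$. Consider the experiment with the claims
$$(R_{v-1},z^{v-1}),\quad (R_v,z^v),\quad (R\cap A,0),\quad (R\cap B_r,0)\ \text{ for }r\in[m].$$
It also stores $\{v\}$ and the sets $C_r=(R\cap B_r)\setminus(B_1\cup\dots\cup B_{r-1})$. Put $\xi=\chi_{v-1}(1-\chi_v)$ and $K=K_{v-1}$. Note that $\chi_{v-1}\ne\chi_v$ forces $v\in R$. We make three observations.

1. *If $\xi=1$, then $|K|=k$.* Otherwise $z^{v-1}+a_ve_v$ would have at most $k$ non-zero entries, and by linearity $R_v$ would be recovered.

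2. *If there is no fault, then $\chi_{v-1}-\chi_v=\xi$.* Suppose instead that $\chi_{v-1}=0$ and $\chi_v=1$. The absence of (F2) on $\{v\}$ gives $z^v_v=a_v$. But then $R_{v-1}$ is recovered with candidate $z^v-a_ve_v$, a contradiction.

3. *If there is no fault and $\xi=1$, then*
$$\mathbf 1[F(a_{R\cap A})=0]=\prod_{r=1}^m\mathbf 1[B_r\cap K=\emptyset]\,\psi(a_{R\cap B_r}).\tag{4}$$
Indeed, the absence of (F2) with $C'=C$ gives $\psi(a_{R\cap B_r})=\mathbf 1[F(a_{R\cap B_r})=0]$. If the left side of (4) is one, then every $F(a_{R\cap B_r})$ vanishes by the absence of (F2), and $A\cap K=\emptyset$ by the absence of (F1). If the right side is one, then every $F(a_{C_r})$ vanishes by the absence of (F2), and these fingerprints sum to $F(a_{R\cap A})$.

Now $\mathbf 1[j\in A]=1-\prod_r\mathbf 1[j\notin B_r]$, and the pieces are independent given $\pi$ and $\alpha$. By observations 2 and 3 and Lemma 3, $\mathbf E[(\chi_{v-1}-\chi_v)G(A)]$ differs by an $n^3\eta$-estimable quantity from
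$$\mathbf E_{\pi,\alpha}\bigl[\xi\bigl(\mu(K)^m-\mu(K\cup\{j\})^m\bigr)\bigr].$$
This is $2\eta$-estimable by observation 1 and Lemma 4. The same argument applies to $\tau A$, using the injection $\pi\circ\tau$.

Altogether, (3) expresses the required difference through $4n+3$ quantities, each $n^3\eta$-estimable. The sum rule completes the proof. □

#### 2.3.4 The output distribution

Let $P_i$ be the probability that the basic sampler outputs $(i,a_i)$.

**Lemma 6** (Bias of the basic sampler) *Fix $i,i'\in[n]$. On vectors with $a_i\ne0$ and $a_{i'}\ne0$, the difference $P_{i'}-P_i$ is $n^6\eta$-estimable.*

*Proof* Assume $i\ne i'$, and let $\tau$ exchange them. The indicator that level $t$ offers $(i,a_i)$ is
$$W_{i,t}(A_1,\dots,A_D)=\mathbf 1[i\in T_t\setminus T_{t+1}]\cdot\mathbf 1[F(a_{T_t\setminus\{i\}})=0].$$
We pass from $P_i$ to $P_{i'}$ in three stages.

First, $\sum_tW_{i,t}$ equals the indicator of the output $(i,a_i)$ unless two levels make offers. Attach to each $T_t$ the claim given by its candidate pair. If levels $t<t'$ both make offers, their claims disagree at the item offered by $t'$, since that item lies in $T_{t+1}$. This is a fault (F1). By Lemma 3, $P_i-\sum_t\mathbf E[W_{i,t}]$ is $n^3\eta$-estimable, and likewise for $i'$.

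Second, compare $W_{i,t}(A_1,\dots,A_D)$ with $W_{i',t}(\tau A_1,\dots,\tau A_D)$. Both vanish unless $i\in T_t\setminus T_{t+1}$. In that case they test the fingerprints of $C=T_t\setminus\{i\}$ and $\tau C$ respectively. Store $\{i\}$ and $\{i'\}$, and make the claims $(C,0)$ and $(\tau C,0)$. If $i'\notin T_t$, then $C=\tau C$ and the two indicators agree. Otherwise $i'\in C$ and $i\in\tau C$, so the vanishing of either fingerprint is a fault (F2). By Lemma 3, the difference of the two expectations is $n^3\eta$-estimable.

Third, in $W_{i',t}$, replace $\tau A_l$ by $A_l$ for one level $l$ at a time. To estimate the change at level $l$, draw the sets at the other levels and condition on them.

- If $l>t+1$, nothing changes.
- If $l=t+1$, the change given $\alpha$ is a computable indicator times $q(\{i'\})-q(\{i\})$. This has magnitude at most $\eta$.
- If $l\le t$, let $R$ be the intersection of the other sets at levels up to $t$, with $i'$ removed. An empty intersection means $[n]$. As a function of the set at level $l$, $W_{i',t}$ is a known indicator times the function $G$ of Lemma 5, with $j=i'$. So the change is $n^5\eta$-estimable.

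There are at most $2+D+D^2\le n$ terms in all, and the sum rule applies. □

### 2.4 Main result

We can now specify the correction step. Let $F'$ be a fingerprint with an independent seed, and for $v\in[n]$ define
$$w_v=\mathbf 1[F'(a_{[v]})\ne0]-\mathbf 1[F'(a_{[v-1]})\ne0].$$
These weights lie in $\{-1,0,1\}$ and vanish outside $\operatorname{supp}a$. They sum to one whenever $F'(a)\ne0$.

A *trial* stores $F'(a)$, and outputs FAIL if it is zero. Otherwise it follows one of two branches, chosen by a fair coin before the stream starts.

- **Basic branch.** Run the basic sampler.
- **Correction branch.** Choose $i,i'\in[n]$ independently and uniformly before the stream starts. Maintain $a_i$, the two fingerprints that define $w_{i'}$, and the sketch of Lemma 6. If $a_i=0$, output FAIL. Otherwise let $Y$ be the estimate of $P_{i'}-P_i$, taking $Y=0$ if $w_{i'}=0$. Output $(i,a_i)$ with probability
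$$\tfrac12+n^2w_{i'}Y,\tag{5}$$
and output FAIL with the remaining probability.

Expression (5) is always a valid probability, since $n^2|Y|\le n^8\eta\le1/2$.

**Theorem 1** *Fix a constant $c\ge1$ and let $0<\delta\le1/2$. For integer vectors with entries bounded by $n^{O(1)}$, there is an exact ℓ₀-sampler that is a linear sketch of $O(\log^2n\log(1/\delta))$ bits and uses no random oracle. For every $a\ne0$:*

1. *it outputs* FAIL *with probability at most $\delta$;*
2. *it errs with probability at most $n^{-c}$, and never errs if $a\ge0$;*
3. *conditioned on success, it outputs each $(i,a_i)$ with $i\in\operatorname{supp}a$ with probability exactly $1/N$.*

*Proof* Consider one trial, and fix a seed of $F'$ with $F'(a)\ne0$. For $i\in\operatorname{supp}a$, Lemma 6 shows that the trial outputs $(i,a_i)$ with probability
$$\frac{P_i}2+\frac1{2n^2}\sum_{i'\in[n]}\Bigl(\frac12+n^2w_{i'}(P_{i'}-P_i)\Bigr)=\frac1{4n}+\frac12\sum_{i'\in\operatorname{supp}a}w_{i'}P_{i'}.$$
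Here we used $\sum_{i'}w_{i'}=1$. The right side does not depend on $i$. Seeds with $F'(a)=0$ contribute zero for every $i$. So a trial outputs each correct pair with the same probability, say $\gamma$.

By (1) and Lemma 2, a trial outputs FAIL with probability $f\le1-(1-\eta)/50\le59/60$. The correction branch never errs. Hence a trial errs with probability at most $D\eta$, and never errs if $a\ge0$.

Run $r=\lceil60\ln(1/\delta)\rceil$ independent trials, and return the first output other than FAIL. All trials fail with probability $f^r\le\delta$. Each correct pair is returned with the same probability $\gamma(1+f+\dots+f^{r-1})$. The probability of an error is at most $60D\eta\le n^{-c}$, and is zero if $a\ge0$. Each trial is a small linear sketch, which gives the space bound. □

Taking $\delta$ polynomially small improves Corollary 1 of [5], which uses $O(\log^4n)$ bits and has additive error $n^{-c}$.

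**Corollary 1** *For polynomially bounded integer vectors and any constant $c$, there is an ℓ₀-sampler of $O(\log^3n)$ bits whose success probability is at least $1-n^{-c}$, and whose output, given success, is exactly uniform on the support.*

Two lower bounds show what cannot be improved in Theorem 1.

*Space.* Kapralov et al. [11] prove that finding any support item in one pass with failure probability $\delta$ requires $\Omega(\log^2n\log(1/\delta))$ bits, for $2^{-n^{0.99}}<\delta\le1/2$. This holds even if $a\in\{0,1\}^n$ throughout. Our sampler solves that problem, so its space is optimal in this range.

*Errors.* Errors on signed vectors cannot be eliminated in sublinear space. This is a variant of the lower bound in [9], and has a short direct proof. Suppose a sampler never errs, and fails with probability at most $1/2$. Insert $x\in\{0,1\}^n$, and then subtract $x$ with bit $i$ flipped. If the state reached after the insertions can lead to the output $i$, then every $x'$ that can reach this state has $x'_i=x_i$. By averaging, each $x$ can reach a state for which this holds for at least $n/2$ indices $i$. At most $2^{n/2}$ inputs reach such a state, so there are at least $2^{n/2}$ states.

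### 2.5 Comparison with previous results

The table lists guarantees without a random oracle, for polynomially bounded entries. All the samplers for signed vectors may err with small probability.

| Sampler | Vectors | Output probability, given success | Space in bits |
|---|---|---|---|
| Cormode and Firmani [5] | signed | $(1\pm\epsilon)/N\pm\delta$ | $O(s\log^2n\log(s/\delta))$, $s=\log\frac1{\epsilon\delta}$ |
| Jowhari et al. [10] | signed | $1/N\pm n^{-c}$ | $O(\log^2n\log(1/\delta))$ |
| Jayaram et al. [9, Theorem D.3] | non-negative | $1/N$ | $O(\sqrt n\log^2n\log(1/\delta))$ |
| Theorem 1 | signed, with no errors if non-negative | $1/N$ | $O(\log^2n\log(1/\delta))$ |

#### 2.5.1 Full and limited independence

With a random oracle, uniformity follows from symmetry. This is the setting of the first analysis in [10], and of the exact samplers of Pettie and Wang [14] for insertion-only streams.

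Exactly min-wise independent permutations need seeds of $\Omega(n)$ bits [2]. Bounded independence gives approximate min-wise hashing, as used in [5]; see [4] for recent tight bounds. Our hash functions are also only approximately symmetric. Exactness comes from the correction step.

#### 2.5.2 Earlier ideas used here

Geometric subsampling with 1-sparse recovery goes back to [6, 7], and checking a candidate by a polynomial fingerprint follows [5]. Jayaram et al. [9] track uniformly random coordinates to sample from dense vectors. They also use a direct-sampling branch to correct the bias of an ℓ₂-sampler for random-order streams.

Removing a bias by sampling terms of a telescoping sum is familiar in simulation [15]. The averaging in Lemma 3 is Rao–Blackwellization applied to the inductive proof of the Schwartz–Zippel lemma. The contribution here is a sampler whose bias has a small unbiased sketch that is polynomially small on every outcome.

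## 3 Concluding remarks

For polynomially bounded integer vectors, exact uniformity costs only a constant factor in space over finding an arbitrary support item, throughout the range $2^{-n^{0.99}}<\delta\le1/2$.

The construction is theoretical, and we have not implemented it. Its constants are large, and the exhaustive searches during set-up and queries can take $n^{O(\log n)}$ time. It remains open whether the same space can be achieved with polylogarithmic time for all operations. The lower bound of [11] uses deletions, so it also remains open whether insertion-only streams allow less space.
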